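\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\IP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\MV}{\operatorname{MV}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Small market impact with completely monotone decay:\\ when is the optimal inventory a semimartingale?}
\author{Claude}
\date{Autonomous unpublished manuscript}
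\maketitle

\begin{abstract}
We study portfolio liquidation with stochastic resilience and stochastic market risk as the instantaneous impact tends to zero. Horst and Kivman showed that, if transient impact decays exponentially, the optimal inventory converges to a semimartingale. We ask which other decay kernels have this property. For a locally integrable, completely monotone kernel $G$ vanishing at infinity, and for bounded It\^o coefficients, the limit always exists. It is a semimartingale before the terminal time if $G''$ is square integrable near zero, or if $1/(p^2\widehat G(p))$ is integrable near infinity. We prove the converse in every nondegenerate one-factor model in which resilience is nondecreasing and the ratio of risk to resilience has negative derivative in the factor. In these models the limit has a Brownian part under the first condition and is absolutely continuous under the second. For all remaining kernels, including the stretched exponentials, it is not a semimartingale. The proofs rest on a delay estimate for optimal strategies and on a boundary estimate for their response to news.
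\end{abstract}

\section{Introduction}

Models of optimal execution usually charge a large trader for instantaneous impact, as in Almgren and Chriss~\cite{AC}, or for transient impact, as in Obizhaeva and Wang~\cite{OW}. Graewe and Horst~\cite{GH} combined the two and allowed the resilience of the market to be stochastic. Horst and Kivman~\cite{HK} proved that the optimal inventory in that model converges to a semimartingale, typically of infinite variation, when the instantaneous impact vanishes. This supports the use of semimartingale strategies in Lorenz and Schied~\cite{LS} and Ackermann et al.~\cite{AKU1}. It also offers an explanation for the quadratic variation that Carmona and Webster~\cite{CW} found in traders' inventories.

In these models transient impact decays exponentially. Empirical studies favour other kernels, notably power laws; see Bouchaud et al.~\cite{BGPW}. It is therefore natural to ask whether the semimartingale limit is a consequence of small impact and random liquidity, or of the exponential kernel.

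We answer this question for completely monotone kernels $G$ that are locally integrable and vanish at infinity. Let $\psi(p)=p^2\widehat G(p)$, where $\widehat G$ is the Fourier transform of $G(|\cdot|)$. The answer involves two mutually exclusive conditions:
\begin{align}
\int_0^1 G''(t)^2\dd t&<\infty, \tag{R}\label{R}\\
\int_1^\infty\frac{\mathrm dp}{\psi(p)}&<\infty. \tag{S}\label{S}
\end{align}
The first says that the kernel is regular at the origin, the second that it is sufficiently singular there. For bounded It\^o coefficients, either condition makes the limit a semimartingale on $[0,T)$. In one-factor models with a monotone dependence on the factor (Assumption~\ref{ass:factor}), we prove that the limit is a semimartingale \emph{if and only if} \eqref{R} or \eqref{S} holds. These models include the case of constant positive risk aversion and a resilience with positive derivative in the factor. In them the kernel $(1+t)^{-1/2}$ produces an inventory with a Brownian part, and $t^{-1/2}$ produces an absolutely continuous one. The kernel $e^{-\sqrt t}$ produces an inventory of infinite variation and zero quadratic variation. We also determine the exact mean square regularity of the limit, and we show that turnover before the terminal time stays bounded precisely under \eqref{S}.

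The work closest to ours is \cite{HK}. Nutz and Voss~\cite{NV} recently obtained the sharp rate of convergence of the costs for exponential decay, deterministic liquidity and a random target. They use an $L^2$ translation modulus of the known optimizer. Ackermann et al.~\cite{AKU2} extended Obizhaeva--Wang costs to progressively measurable strategies, as we do here for general kernels. It is known from \cite{LS,AKU1,AKU2} that no semimartingale need be optimal when a model coefficient is irregular. Our coefficients are smooth functions of a diffusion, and the failure is caused by the kernel.

For general kernels, deterministic problems were analyzed by Gatheral et al.~\cite{GSS} and Schied and Strehle~\cite{SS}. Problems with price signals were solved by Forde et al.~\cite{FSS}, Abi Jaber and Neuman~\cite{AN} and Smerlak~\cite{Sm}. There the randomness enters the linear part of the cost, and the solution comes from inverting deterministic operators. With stochastic resilience and risk the quadratic part is random.

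The main difficulty is that the finite-dimensional BSDEs of \cite{GH,HK} are no longer available, so that we have no formula for the optimizer. We work instead with the transient cost written as a nonlocal Dirichlet form in time. Upper bounds follow by comparing the optimizer with a delayed copy of itself, which is still adapted. This is a stochastic version of the translation method of Savar\'e~\cite{Sa}; see also \cite{BN}. Lower bounds follow from a Hopf-type lemma, based on the fluctuation estimates of Kwa\'snicki et al.~\cite{KMR}. A theorem of Marcinkiewicz turns the two bounds into almost sure statements about paths.

Section~\ref{sec:main} describes the model and states the results. Sections~\ref{sec:p1} and~\ref{sec:p2} contain the proofs. Two appendices provide tools that do not depend on the control problem.

\medskip
\noindent\textbf{Notation.} We work with the augmented filtration $(\mathcal F_t)_{t\ge0}$ of an $m$-dimensional Brownian motion $W$. We write $\Pi=\IP\otimes\mathrm dt$ and call two processes \emph{versions} of each other if they agree $\Pi$-a.e. A process is said to be continuous, or a semimartingale, if it has such a version. The norm of $L^2(\R)$ is $\|\cdot\|$, and $\Delta_h^2f_u=f_{u+h}-2f_u+f_{u-h}$. The positive constants $c,C$ may change from line to line.

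\section{Problem formulation and main results}\label{sec:main}

We first introduce the liquidation model and its small impact limit. We then describe the paths of the limit.

\subsection{Liquidation with a general decay kernel}\label{sec:model}

An investor must sell a position by time $T$. Since the costs are quadratic, we normalize the position to one share. The market is described by a resilience process $\rho$, a risk process $\lambda$ and a kernel $G$. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The processes $\rho$ and $\lambda$ are bounded It\^o processes on $[0,\infty)$ with bounded drift and diffusion coefficients. They satisfy $\lambda\ge0$ and $0<\underline\rho\le\rho\le\overline\rho$ for constants $\underline\rho,\overline\rho$. Moreover,
\[
G(t)=\int_{(0,\infty)}e^{-at}\,\nu(\mathrm da)\qquad\text{for a measure $\nu\neq0$ with }\int\frac{\nu(\mathrm da)}{1+a}<\infty .
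\]
\end{assumption}

Let $R_t=\int_0^t\rho_s\dd s$. A progressively measurable trading rate $\xi$ is admissible if $\E\int_0^T\xi_t^2\dd t<\infty$ and the inventory $X_t=1+\int_0^t\xi_s\dd s$ satisfies $X_T=0$. For $\eta>0$ its cost is
\[
J^\eta(X)=\E\int_0^T\Big(\frac\eta2\xi_t^2+Y_t\xi_t+\frac12\lambda_tX_t^2\Big)\dd t,
\qquad Y_t=\int_0^tG(R_t-R_s)\xi_s\dd s .
\]
For $G(t)=\gamma e^{-t}$ we have $\mathrm dY=\gamma\dd X-\rho Y\dd t$, which is the strict liquidation model of \cite{GH,HK}. The factor models of \cite{HK}, frozen after time $T$, satisfy Assumption~\ref{ass:basic}.

It is convenient to measure time by $R$. Let $A$ be the inverse of $R$ and put
\[
\cG_u=\mathcal F_{A_u},\qquad \tau=R_T\le\overline\tau:=\overline\rho T,\qquad \ell_u=\lambda_{A_u}/\rho_{A_u}.
\]
We fix a constant $\overline\ell>0$ with $\ell\le\overline\ell$. The \emph{schedule} of an inventory process $X$ is
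\[
x_u=1\quad(u<0),\qquad x_u=X_{A_u}\quad(0\le u<\tau),\qquad x_u=0\quad(u\ge\tau).
\]
We identify inventories with their schedules. Define
\begin{equation}\label{eq:psi}
j(t)=G''(|t|),\qquad \psi(p)=\int_\R(1-\cos pt)j(t)\dd t=\int\frac{2ap^2}{a^2+p^2}\,\nu(\mathrm da)
\end{equation}
and
\[
\cE(f,g)=\frac12\iint_{\R^2}(f_u-f_v)(g_u-g_v)j(u-v)\dd u\dd v,\qquad \cE(f)=\cE(f,f).
\]
For every square integrable, progressively measurable $X$ we set
\[
J^0(X)=\frac12\E\Big[\cE(x)+\int_0^\tau\ell_ux_u^2\dd u\Big]\in[0,\infty].
\]
The next result shows that $J^0$ is the cost functional of the limiting model. It is proved in Section~\ref{sec:p1}.

\begin{proposition}\label{prop:limit}
For admissible $\xi$ we have $J^\eta(X)=J^0(X)+\frac\eta2\E\int_0^T\xi_t^2\dd t$. For each $\eta\ge0$ the functional $J^\eta$ has a unique minimizer $X^\eta$, and $0\le X^\eta\le1$. As $\eta\to0$,
\[
J^\eta(X^\eta)\to J^0(X^0)\qquad\text{and}\qquad \E\int_0^T(X^\eta_t-X^0_t)^2\dd t\to0 .
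\]
\end{proposition}

We denote the schedule of $X^\eta$ by $x^\eta$ and, for $\eta>0$, its trading rate by $\xi^\eta$. In the setting of \cite{HK}, the process $X^0$ is the limit found there.

\subsection{The paths of the limiting inventory}\label{sec:paths}

We begin with a heuristic, which is not used in the proofs. The form $\cE$ is the Dirichlet form of the symmetric L\'evy process with exponent $\psi$. News arriving at time $t$ cannot change the past of the schedule. Its effect therefore solves a nonlocal boundary value problem with zero data on $(-\infty,t)$. Such solutions grow away from the boundary like the renewal function $U(h)\asymp\psi(1/h)^{-1/2}$ of the ladder height process. So $x^0$ should locally resemble the moving average $\int_0^tU(t-s)\dd W_s$. By a theorem of Knight~\cite{Kn}, this average is a semimartingale when $U$ has a derivative on $(0,\infty)$ that is square integrable near zero. Condition \eqref{R} corresponds to this case with $U(0+)>0$, and \eqref{S} to this case with $U(0+)=0$.

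Our first theorem needs only Assumption~\ref{ass:basic}. Its proof is in Sections~\ref{sec:delay} and~\ref{sec:regular}.

\begin{theorem}\label{thm:suff}
Let $0<S<T$.
\begin{itemize}
\item[i)] Under \eqref{R}, $X^0$ is a semimartingale on $[0,T]$. It is continuous on $[0,T)$ and has block trades at both ends: $X^0_0<1$ and $X^0_{T-}>0$.
\item[ii)] Under \eqref{S}, $X^0_t=1+\int_0^t\xi^0_s\dd s$ on $[0,T)$, and $\xi^\eta\to\xi^0$ in $L^2(\Omega\times[0,S])$.
\item[iii)] If $\int_1^\infty p^{-1}\psi(p)^{-1/2}\dd p<\infty$, then $X^0$ is continuous on $[0,T)$, $X^0_0=1$, and $\E\sup_{t\le S}|X^\eta_t-X^0_t|\to0$.
\item[iv)] If $G'(0+)=-\infty$, then $X^0$ has zero quadratic variation, in the sense that
\[
\E\int_0^{R_S}(x^0_{u+h}-x^0_u)^2\dd u=o(h)\qquad\text{as }h\downarrow0 .
\]
\end{itemize}
\end{theorem}

A converse requires that the inventory actually reacts to the noise. We guarantee this by a condition on the coefficients that does not involve the kernel.

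\begin{assumption}\label{ass:factor}
We have $m=1$ and $(\rho_t,\lambda_t)=(f^\rho,f^\lambda)(\chi_t)$, where $\mathrm d\chi=\mu(\chi)\dd t+\sigma(\chi)\dd W$ is real-valued. The functions $\mu,\sigma,f^\rho,f^\lambda$ belong to $C_b^2(\R)$, and $\sigma,f^\rho$ are bounded below by positive constants. Moreover $f^\lambda\ge0$ and
\[
(f^\rho)'\ge0,\qquad (f^\lambda/f^\rho)'<0\qquad\text{on }\R .
\]
\end{assumption}

Examples are $\rho=1+0.9\tanh W$ with $\lambda=1$, and $\rho=1$ with $\lambda=1-\tanh W$. The following is our main result. It is proved in Sections~\ref{sec:response} and~\ref{sec:proofmain}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:factor} hold and let $0<S<T$.
\begin{itemize}
\item[i)] For all sufficiently small $h>0$,
\[
\frac{c\,h}{\psi(1/h)}\le\E\int_0^{R_S}(\Delta^2_hx^0_u)^2\dd u\le\frac{C\,h}{\psi(1/h)} .
\]
\item[ii)] If \eqref{S} fails, then almost every path of every version of $X^0$ is non-differentiable at almost every $t\in(0,T)$. Moreover, $\int_I|\xi^\eta_t|\dd t\to\infty$ in probability as $\eta\to0$, for every interval $I\subset[0,T]$ of positive length.
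\item[iii)] The process $X^0$ is a semimartingale on $[0,S]$ if and only if \eqref{R} or \eqref{S} holds.
\end{itemize}
\end{theorem}

In particular, a kernel yields a semimartingale limit on $[0,T)$ for \emph{all} coefficients allowed in \cite{HK} if and only if it satisfies \eqref{R} or \eqref{S}. If Assumption~\ref{ass:factor} and \eqref{R} hold, then ii) shows that $[X^0]$ is strictly increasing. If Assumption~\ref{ass:factor} holds and both conditions fail, then no semimartingale minimizes $J^0$, because the minimizer is unique.

\begin{example}
Finite sums of exponentials and the kernels $(t_0+t)^{-\beta}$ with $t_0,\beta>0$ satisfy \eqref{R}. The kernel $t^{-\beta}$ with $0<\beta<1$ has $\psi(p)=c|p|^{1+\beta}$ and satisfies \eqref{S}. No bounded kernel satisfies \eqref{S}, since
\[
\int_0^\infty\frac{\psi(p)}{p^2}\dd p=\pi G(0+)\qquad\text{and}\qquad\frac2p\le\frac{\psi(p)}{p^2}+\frac1{\psi(p)} .
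\]
For $0<\alpha<1$, the kernel $\exp(-t^\alpha)$ therefore satisfies neither condition.
\end{example}

\begin{example}
Let $G(t)=\int_1^\infty e^{-at}a^{-1-\alpha}\dd a$ with $\alpha>-1$. Then $G''(t)\asymp t^{\alpha-2}$ near zero if $\alpha<2$, and $\psi(p)\asymp p^{1-\alpha}$ near infinity if $\alpha<1$. Under Assumption~\ref{ass:factor}, the limit behaves on $[0,T)$ as follows.
\begin{center}\upshape
\begin{tabular}{lll}
\hline
parameter & paths & semimartingale\\
\hline
$-1<\alpha<0$ & absolutely continuous & yes\\
$0\le\alpha\le1$ & infinite variation, zero quadratic variation & no\\
$1<\alpha\le3/2$ & second differences of Brownian size & no\\
$\alpha>3/2$ & nontrivial Brownian part & yes\\
\hline
\end{tabular}
\end{center}
For $0<\alpha<1$ the second differences scale like those of a fractional Brownian motion with Hurst index $1-\alpha/2$.
\end{example}

\begin{remark}
Assumption~\ref{ass:factor} excludes the risk-neutral case $\lambda=0$ and non-monotone factor models. Theorem~\ref{thm:suff} covers them, but we do not prove the converse there.
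\end{remark}

\section{Proofs for Section \ref{sec:model}}\label{sec:p1}

\subsection{Properties of the energy}

By \eqref{eq:psi}, $\psi$ is nondecreasing on $(0,\infty)$ with limit
\[
\Lambda:=\int_\R j=2|G'(0+)|\in(0,\infty],
\]
and $\psi(p)/p^2$ decreases to zero. For $b>0$ we have
\begin{equation}\label{eq:psibounds}
\psi(1/b)\min(1,b^2p^2)\le\psi(p),\qquad \int_\R\min(1,t^2/b^2)j(t)\dd t\le4\psi(1/b).
\end{equation}
The first bound follows from the two monotonicity properties. For the second it suffices to take $\nu=\delta_a$, in which case the integral is at most $\min(2a,4/(ab^2))$.

Let $f$ be locally square integrable and constant near each of $\pm\infty$. Its Fourier transform is a function away from the origin, and Plancherel's theorem gives
\begin{equation}\label{eq:fourier}
\cE(f)=\frac12\int_\R\|f_{\cdot+t}-f\|^2j(t)\dd t=\frac1{2\pi}\int_\R\psi|\widehat f|^2\dd p .
\end{equation}
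If $w$ vanishes outside $[0,\overline\tau]$, then keeping only the pairs $(u,v)$ with one negative entry yields
\begin{equation}\label{eq:poincare}
\cE(w)\ge|G'(\overline\tau)|\,\|w\|^2 .
\end{equation}
The identity $\theta_uf_u-\theta_vf_v=\theta_v(f_u-f_v)+f_u(\theta_u-\theta_v)$ implies
\begin{equation}\label{eq:product}
\cE(\theta f)\le2\|\theta\|_\infty^2\cE(f)+\iint f_u^2(\theta_u-\theta_v)^2j(u-v)\dd v\dd u .
\end{equation}

\begin{lemma}\label{lem:timechange}
Let $f$ be as above and let $\alpha\in C^1(\R)$ satisfy $1\le\alpha'\le L$. Then $\cE(f\circ\alpha)\le L\,\cE(f)$.
\end{lemma}

\begin{proof}
Since $\cE$ is linear in $\nu$, we may assume $\nu=\delta_a$. Minimizing frequency by frequency in \eqref{eq:fourier} shows that
\[
\cE(f)=2a\min_z\big(\|f-z\|^2+a^{-2}\|z'\|^2\big),
\]
where $z$ is locally absolutely continuous. Composition with $\alpha$ does not increase the first term, and it multiplies the second by at most $L$.
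\end{proof}

We shall need adapted cutoffs. Fix a smooth nonincreasing function $\phi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $0<S<S'\le T$ put
\[
\phi^{S,S'}_u=\phi\Big(\frac{u-R_S}{\underline\rho(S'-S)}\Big).
\]
This process is $\cG$-adapted because $R_S$ is a $\cG$-stopping time. It equals $1$ for $u\le R_S$ and $0$ for $u\ge R_{S'}$.

\subsection{Proof of Proposition \ref{prop:limit}}

For an admissible rate, a change of variables and \eqref{eq:fourier}, applied to each exponential, give
\[
\int_0^TY_t\xi_t\dd t=\frac12\iint G(|u-v|)\dot x_u\dot x_v\dd u\dd v=\frac12\cE(x).
\]
This proves the first assertion.

Let $\cH$ be the space of $\cG$-progressive processes $w$ that vanish outside $[0,\tau)$ and satisfy $\E\,\cE(w)<\infty$. By \eqref{eq:poincare} and Fatou's lemma it is a Hilbert space. The schedules with finite cost $J^0$ form a nonempty affine space over $\cH$. The projection theorem therefore gives a unique minimizer $x^0$, characterized by
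\begin{equation}\label{eq:foc}
\E\Big[\cE(x^0,w)+\int_0^\tau\ell_ux^0_uw_u\dd u\Big]=0\qquad\text{for all }w\in\cH .
\end{equation}
For $\eta>0$ the same argument applies to the affine space of admissible rates. Truncating a schedule to $[0,1]$ increases none of the cost terms, so $0\le x^\eta\le1$. Expanding the quadratic cost at its minimizer gives, for $\eta\ge0$ and every competitor $x$,
\begin{equation}\label{eq:gap}
J^\eta(x)-J^\eta(x^\eta)\ge\tfrac12\E\,\cE(x-x^\eta).
\end{equation}

Next we approximate $x=x^0$ in energy by admissible schedules. Let $\varphi=\phi^{T-2\delta,T-\delta}$ and $b=2\overline\rho\delta$. Define $\theta=1-\varphi$ on $(-\infty,\tau]$ and extend it by reflection at $\tau$. Then $x-\varphi x=\theta x$. The function $\theta$ is supported in $I=[\tau-b,\tau+b]$ and has Lipschitz constant at most $C/b$. Only pairs with an entry in $I$ contribute to $\cE(\theta x)$. Arguing as for \eqref{eq:product} and using \eqref{eq:psibounds}, we obtain
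\[
\cE(\theta x)\le2\int_I\int_\R(x_u-x_v)^2j(u-v)\dd v\dd u+C\psi(1/b)\int_Ix_u^2\dd u .
\]
The first term tends to zero in $L^1(\IP)$ as $\delta\to0$. Since $x_{u+b}=0$ for $u\in I$, the second is at most
\[
C\psi(1/b)\|x_{\cdot+b}-x\|^2\le C\int_\R\psi(1/b)\min(1,b^2p^2)|\widehat x|^2\dd p .
\]
This also tends to zero in $L^1(\IP)$, by \eqref{eq:psibounds}, dominated convergence and $b^2\psi(1/b)\to0$.

For $h\le\underline\rho\delta$, the average $h^{-1}\int_{u-h}^u\varphi_vx_v\dd v$ is an adapted schedule with a bounded trading rate. By \eqref{eq:fourier} it converges to $\varphi x$ in expected energy as $h\to0$. Hence $\limsup_{\eta\to0}J^\eta(x^\eta)\le J^0(x^0)$. Since $J^0(x^0)\le J^0(x^\eta)\le J^\eta(x^\eta)$, the remaining assertions follow from \eqref{eq:gap} with $\eta=0$ and from \eqref{eq:poincare}. \qed

\section{Proofs for Section \ref{sec:paths}}\label{sec:p2}

\subsection{The delay estimate}\label{sec:delay}

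Delaying the optimal schedule by $h$ costs only $O(h)$, although the coefficients move by $\sqrt h$ in that time. The reason is that their martingale parts drop out of the expected cost. Together with \eqref{eq:gap}, this bounds the high frequencies of the schedule.

\begin{lemma}\label{lem:delay}
Let $0<S<S'<T$ and $F^\eta=\phi^{S,S'}(x^\eta-1)$. There is a constant $C$ such that, for all $\eta\in[0,1]$ and $N\ge1$,
\begin{equation}\label{eq:dyadic}
\E\int_{N\le|p|\le2N}|\widehat{F^\eta}(p)|^2\dd p\le\frac C{N\psi(N)} .
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x^\eta$, $F=F^\eta$ and $\varphi=\phi^{S,S'}$. Comparison with the constant trading rate shows that $J^\eta(x)\le C$. For $0<h\le1$ let
\[
\alpha(u)=u-h\phi^{S',T}_u .
\]
Then $1\le\alpha'\le1+Ch$ and $\alpha(u)\le u$, with equality for $u\ge\tau$. Thus $x\circ\alpha$ is a competitor for $J^\eta$. Let $\beta=\alpha^{-1}$. For $v\ge0$, the time $\beta(v)$ is a $\cG$-stopping time with values in $[v,v+h]$. The processes $\ell$ and $\tilde\rho_u=\rho_{A_u}$ have bounded drifts, so optional sampling gives
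\[
\E[\ell_{\beta(v)}\mid\cG_v]\le\ell_v+Ch,\qquad \E[\tilde\rho_{\beta(v)}\mid\cG_v]\le(1+Ch)\tilde\rho_v .
\]
Substituting $v=\alpha(u)$, we find
\[
\E\int_0^\tau\ell_ux_{\alpha(u)}^2\dd u\le\overline\ell h+\E\int_0^\tau\ell_{\beta(v)}x_v^2\dd v\le\E\int_0^\tau\ell_vx_v^2\dd v+Ch .
\]
If $\eta>0$, then $\int_0^T\xi_t^2\dd t=\int_0^\tau\tilde\rho_u\dot x_u^2\dd u$, and in the same way
\[
\E\int_0^\tau\tilde\rho_u\big(\dot x_{\alpha(u)}\alpha'(u)\big)^2\dd u\le(1+Ch)\,\E\int_0^\tau\tilde\rho_v\dot x_v^2\dd v .
\]
With Lemma~\ref{lem:timechange} we conclude that $J^\eta(x\circ\alpha)\le J^\eta(x)+Ch$. By \eqref{eq:gap},
\[
\E\,\cE(x\circ\alpha-x)\le Ch .
\]

On the support of $\varphi$ we have $\alpha(u)=u-h$. With $\theta=\varphi_{\cdot-h}-\varphi$, it follows that
\[
F_{\cdot-h}-F=\varphi\,(x\circ\alpha-x)+\theta\,(x_{\cdot-h}-1).
\]
The first summand has expected energy at most $Ch$, by \eqref{eq:product}, \eqref{eq:psibounds} and \eqref{eq:poincare}. Both $\theta$ and $\theta'$ are bounded by $Ch$ and supported in $[0,\overline\tau+1]$, so $\cE(\theta)\le Ch^2$. By \eqref{eq:product}, the second summand has expected energy at most $Ch^2$. Hence
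\[
\E\int_\R\psi(p)\,|e^{-iph}-1|^2|\widehat F(p)|^2\dd p\le Ch .
\]
The choice $h=1/N$ gives \eqref{eq:dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff} ii)--iv)]
We have $F^\eta=x^\eta-1$ on $(-\infty,R_S]$, and $F^\eta\to F^0$ in $L^2(\Omega\times\R)$ by Proposition~\ref{prop:limit}. Below, $N$ runs through $1,2,4,\dots$

Under \eqref{S}, $\sum_NN/\psi(N)<\infty$. By \eqref{eq:dyadic}, the tails of $\E\int p^2|\widehat{F^\eta}|^2\dd p$ are then small uniformly in $\eta$. So $F^\eta\to F^0$ in $L^2(\Omega;H^1(\R))$. Since $\xi^\eta_t=\rho_t\dot x^\eta_{R_t}$, this proves ii).

Under the hypothesis of iii), $\sum_N\psi(N)^{-1/2}<\infty$. The Cauchy--Schwarz inequality and \eqref{eq:dyadic} give
\[
\E\int_{N\le|p|\le2N}|\widehat{F^\eta}|\dd p\le C\psi(N)^{-1/2}.
\]
Hence $\widehat{F^\eta}\to\widehat{F^0}$ in $L^1(\Omega\times\R)$, and iii) follows by Fourier inversion.

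If $G'(0+)=-\infty$, then $\psi$ is unbounded and iv) follows from Lemma~\ref{lem:besov}.
\end{proof}

\subsection{Regular kernels}\label{sec:regular}

In this subsection $\Lambda<\infty$, which is the case under \eqref{R}. Put $K(h)=\int_0^hj$. For a $[0,1]$-valued schedule $x$ and $u\ge0$ let
\begin{equation}\label{eq:PQ}
P_u=\int_0^\infty j(v)x_{u-v}\dd v,\qquad Q_u=\E\Big[\int_0^\infty j(v)x_{u+v}\dd v\Bigm|\cG_u\Big].
\end{equation}
Since $j\in L^1$, both integrals have a deterministic modulus of continuity in $u$. All $\cG$-martingales are continuous. Approximating the second integral uniformly by piecewise linear interpolation, we see that $Q$ can be chosen continuous. Define the schedule $\cT x$ by
\[
(\cT x)_u=\frac{P_u+Q_u}{\Lambda+\ell_u},\qquad0\le u<\tau .
\]
The map $\cT$ preserves $[0,1]$-valued schedules. It is a contraction in $L^\infty(\Pi)$ with constant $q=2K(\overline\tau)/\Lambda<1$, because any two schedules agree outside $[0,\overline\tau]$. Condition \eqref{eq:foc} says that $x^0=\cT x^0$. Therefore
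\begin{equation}\label{eq:iterates}
\cT^n\one_{(-\infty,0)}\to x^0\qquad\text{uniformly},
\end{equation}
and $x^0$ is continuous on $[0,\tau)$ with a left limit at $\tau$.

\begin{proof}[Proof of Theorem \ref{thm:suff} i)]
The fixed point equation gives $x^0_0\le1-|G'(\overline\tau)|/\Lambda$, and $x^0\ge|G'(\overline\tau)|/(\Lambda+\overline\ell)$ on $[0,\tau)$. This proves the statement on block trades.

For a bounded, adapted, c\`adl\`ag process $y$, consider the mean variation
\[
\MV(y)=\sup\sum_i\E\big|\E[y_{t_{i+1}}-y_{t_i}\mid\cG_{t_i}]\big|,
\]
where the supremum is over deterministic partitions of $[0,\overline\tau]$. If it is finite, then Rao's theorem on quasimartingales \cite[Chapter III]{Pr} gives $y=y_0+M+D$. Here $M$ is a martingale and $D$ is predictable with $\E\int|\mathrm dD|=\MV(y)$. As $M$ is continuous, It\^o's formula for $y^2$ yields
\begin{equation}\label{eq:bracket}
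\E[M]_{\overline\tau}\le\|y\|_\infty^2+2\|y\|_\infty\MV(y).
\end{equation}

Now let $x$ be a $[0,1]$-valued c\`adl\`ag schedule with $\MV(x)<\infty$, and write $x=x_0+M+D$ on $[0,\overline\tau]$. The integral defining $Q$ extends only over $v\le\overline\tau$. The tower property thus gives $\MV(Q)\le K(\overline\tau)\MV(x)$. Moreover,
\[
P_u=\frac\Lambda2-(1-x_0)K(u)+\int_0^uj(v)D_{u-v}\dd v+\int_0^u\int_0^tj(t-s)\dd M_s\dd t .
\]
The last term is obtained from the stochastic Fubini theorem, which applies because $j\in L^2$ under \eqref{R}. Its expected variation is at most $\|j\|(\overline\tau\,\E[M]_{\overline\tau})^{1/2}$. The term containing $D$ has expected variation at most $K(\overline\tau)\MV(x)$. By \eqref{eq:bracket},
\[
\MV(P+Q)\le q\Lambda\MV(x)+C\sqrt{1+\MV(x)} .
\]

The factor $(\Lambda+\ell)^{-1}\le\Lambda^{-1}$ is an It\^o process with bounded coefficients. We apply the product rule and bound the covariation by the Kunita--Watanabe inequality and \eqref{eq:bracket} for $P+Q$. Setting the product to zero from $\tau$ onwards adds at most $1$ to its mean variation. Altogether,
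\[
\MV(\cT x)\le q\MV(x)+C\sqrt{1+\MV(x)} .
\]
Since $q<1$, the iterates in \eqref{eq:iterates} have bounded mean variation. Their limit $x^0$ has finite mean variation and is a $\cG$-semimartingale. Its time change $X^0_t=x^0_{R_t}$ is an $\mathcal F$-semimartingale.
\end{proof}

\subsection{The response of the inventory to news}\label{sec:response}

From now on Assumption~\ref{ass:factor} holds, $\Lambda$ may be infinite, and we write $x=x^0$.

The process $B_u=\int_0^{A_u}\sqrt{\rho_t}\dd W_t$ is a $\cG$-Brownian motion. Let $\kappa_u=\Phi(\chi_{A_u})$, where $\Phi'=\sqrt{f^\rho}/\sigma$. By It\^o's formula,
\[
\mathrm d\kappa_u=k(\kappa_u)\dd u+\mathrm dB_u,\qquad \ell_u=l(\kappa_u),\qquad A_u=\int_0^ua(\kappa_v)\dd v .
\]
Here $k$ is bounded and Lipschitz, $l'$ is continuous and negative, and $a>0$ is nonincreasing. In particular $\kappa$, $A$ and $W_{A_u}=\int_0^u\sqrt{a(\kappa_v)}\dd B_v$ are adapted to $B$. So $\cG$ is the augmented filtration of $B$, and we regard random variables as functionals of $B$.

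A \emph{shift} is a deterministic, nondecreasing, eventually constant Lipschitz function $g$ with $g(0)=0$. We write $H^g=H(B+g)$ for a functional $H$. The difference $\kappa^g-\kappa$ solves a linear ODE with a bounded coefficient and forcing term $g'$. Hence
\begin{equation}\label{eq:shift}
c\,g(u)\le\kappa^g_u-\kappa_u\le C\,g(u)\quad(0\le u\le\overline\tau),\qquad \ell^g\le\ell,\qquad\tau^g\ge\tau .
\end{equation}

\begin{lemma}\label{lem:monotone}
For every shift $g$ we have $x^g\ge x$, $\Pi$-a.e.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of $[0,1]$-valued schedules $y$ with $y^g\ge y$ for all shifts. It is convex. It is closed in $L^2(\Omega\times[0,\overline\tau])$ because shifts preserve null sets, and so it is weakly closed.

Suppose first that $\Lambda<\infty$. By the independence of Brownian increments,
\[
\E[H\mid\cG_u]^g=\E\big[H^{g(\cdot\wedge u)}\mid\cG_u\big]
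\]
for bounded $H$. Together with \eqref{eq:shift}, this shows that $\cT\mathcal M\subset\mathcal M$. Hence $x\in\mathcal M$ by \eqref{eq:iterates}.

In general, let $J_n$ be the functional $J^0$ with $\nu$ restricted to $(0,n]$, for $n$ large. Its minimizer $y^n$ lies in $\mathcal M$. Let $y\in\mathcal M$ be a weak limit point of $(y^n)$. For $i\le n$ we have $J_i(y^n)\le J_n(y^n)\le J^0(x)$. Weak lower semicontinuity gives $J_i(y)\le J^0(x)$. Letting $i\to\infty$ yields $J^0(y)\le J^0(x)$, so $y=x$.
\end{proof}

We now make this monotonicity quantitative. For $\delta>0$ let
\[
\Gamma^\delta=\{(\omega,t):\ t\ge\delta,\ A_t\le T-2\delta,\ |\kappa_t|\le1/\delta\},
\]
with sections $\Gamma^\delta_t\in\cG_t$. As $\delta\downarrow0$, these sets increase to $\{0<t<\tau\}$.

\begin{lemma}\label{lem:response}
For every $\delta>0$ there are $c,h_0>0$ such that, for every $t$ and almost every $h\in(0,h_0)$,
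\begin{equation}\label{eq:response}
\E\big[x_{t+h}(B_{t+h}-B_t)\mid\cG_t\big]\ge\frac{c\,h}{\sqrt{\psi(1/h)}}\qquad\text{a.s.\ on }\Gamma^\delta_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $d=\min(\delta,\underline\rho\delta/2)$ and let $z$ be the barrier from Lemma~\ref{lem:barrier}.

\emph{Step 1: the inventory stays away from zero.} Put $f_u=\min(1,\max(-u,0))$ and $y=x-f\ge0$. For nonnegative $w\in\cH$,
\[
\cE(f,w)=-\iint w_uf_vj(u-v)\dd v\dd u\le-|G'(\overline\tau+1)|\int w .
\]
By \eqref{eq:foc}, it follows that $\E[\cE(y,w)+\overline\ell\int yw]\ge|G'(\overline\tau+1)|\,\E\int w$. For rational $r\ge0$ we apply Lemma~\ref{lem:barrier} on the event $\{A_r\le T-\delta\}$, on which $\tau\ge r+d$. Given $s\ge\delta$, choose $r$ with $s-r\in(d/4,d/2)$. We obtain
\begin{equation}\label{eq:positive}
x_s\ge c\qquad\Pi\text{-a.e.\ on }\{s\ge\delta,\ A_s\le T-\delta\}.
\end{equation}

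\emph{Step 2: the mean effect of a shift is a supersolution.} Fix $t$, a time $r\in(t,t+d)$, and an event $E\in\cG_t$ with $E\subset\Gamma^\delta_t$ and $\IP[E]>0$. For $0<\eps\le1$ let
\[
g(u)=\eps(u\wedge r-t)^+,\qquad Z=\exp\Big(\eps(B_r-B_t)-\frac{\eps^2}2(r-t)\Big).
\]
The shift $g$ leaves $E$ invariant. By Lemma~\ref{lem:monotone} and the Cameron--Martin formula, the deterministic function
\[
y(s):=\E[x^g_s-x_s\mid E]=\E[x_s(Z-1)\mid E]
\]
is nonnegative. It has finite energy by the Cauchy--Schwarz inequality.

On $E$ we have $A_{r+d}\le T-\delta$. Let $w\ge0$ be deterministic, of finite energy and zero outside $(r,r+d)$. Since $Z$ is $\cG_r$-measurable, $(Z-1)\one_Ew$ belongs to $\cH$. Using it in \eqref{eq:foc} gives
\[
\cE(y,w)+\int\E[\ell^g_sx^g_s-\ell_sx_s\mid E]\,w_s\dd s=0 .
\]
We write $\ell^gx^g-\ell x=\ell^g(x^g-x)-(\ell-\ell^g)x$ and use \eqref{eq:positive} to get
\[
\cE(y,w)+\overline\ell\int yw\ge c\int\E[\ell_s-\ell^g_s\mid E]\,w_s\dd s .
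\]
For $s\in(r,r+d)$ we have $\IP[|\kappa_s|\le C\mid E]\ge1/2$ if $C$ is large enough. The derivative $l'$ is bounded away from zero on compact sets. By \eqref{eq:shift}, the right-hand side is therefore at least $c\eps(r-t)\int w$. The constants do not depend on $t$, $r$, $E$ or $\eps$.

Lemma~\ref{lem:barrier} now gives $y(s)\ge c\eps(r-t)z(s-r)$ for almost every $s$. We divide by $\eps$ and let $\eps\to0$ along a sequence. Since $\cG_t$ is countably generated up to null sets, we find that, for almost every $s$,
\begin{equation}\label{eq:firsthalf}
\E[x_s(B_r-B_t)\mid\cG_t]\ge c(r-t)z(s-r)\qquad\text{on }\Gamma^\delta_t .
\end{equation}

\emph{Step 3: conclusion.} Differentiating the inequality of Lemma~\ref{lem:monotone} in the same way gives $\E[x_s(B_{r'}-B_r)\mid\cG_t]\ge0$ for $t<r<r'$ and almost every $s$. For almost every $s=t+h$ with $0<h<d/2$, this inequality and \eqref{eq:firsthalf} hold for all admissible rational $r,r'$ at once. Choose $r$ in the middle third of $(t,s)$ and $r'>s$. As $x_s$ is $\cG_s$-measurable, $B_{r'}$ may be replaced by $B_s$. Adding the two inequalities proves \eqref{eq:response}, because $z(s-r)\ge c\,\psi(3/h)^{-1/2}$ and $\psi(3/h)\le9\psi(1/h)$.
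\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\emph{Proof of i).} The upper bound follows from Lemma~\ref{lem:delay}, applied with a slightly larger $S$, and from Lemma~\ref{lem:besov}. In \eqref{eq:response} we may replace $x_{t+h}$ by $\Delta_h^2x_t$, since the difference is $\cG_t$-measurable. The Cauchy--Schwarz inequality then gives
\[
\E[(\Delta^2_hx_t)^2\mid\cG_t]\ge\frac{c\,h}{\psi(1/h)}\qquad\text{on }\Gamma^\delta_t .
\]
For small $\delta$, the set $\Gamma^\delta\cap\{t\le R_S\}$ has positive measure. This proves the lower bound for almost every small $h$. Both sides are continuous in $h$, so it holds for every small $h$.

\medskip
\emph{Proof of ii).} By i) and Lemma~\ref{lem:response}, we can apply Lemma~\ref{lem:nondiff} with $\Psi=\psi$ on each $\Gamma^\delta$. The clock $R$ is $C^1$ with positive derivative, so the conclusion transfers from $x$ to $X^0$. In particular, almost surely, $X^0$ does not agree a.e.\ with a function of finite variation on any interval.

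Every sequence $\eta\to0$ has a subsequence along which $X^\eta\to X^0$ in $L^2(0,T)$ almost surely. By Helly's selection theorem, the variation of $X^\eta$ on $I$ tends to infinity almost surely along this subsequence. This gives divergence in probability.

\medskip
\emph{Proof of iii).} Sufficiency is part of Theorem~\ref{thm:suff}. Suppose that \eqref{R} and \eqref{S} both fail and that $X^0$ is a semimartingale on $[0,S]$. Then $x$ is a $\cG$-semimartingale on $[0,R_S]$.

If $\Lambda=\infty$, then $\psi$ is unbounded. By Lemmas~\ref{lem:delay} and~\ref{lem:besov}, $x$ has finite variation on $[0,R_S)$. This contradicts ii).

Let now $\Lambda<\infty$, so that $x$ is continuous on $[0,\tau)$. We show that the process $P$ in \eqref{eq:PQ} has finite variation on an initial interval, and also that it is non-differentiable almost everywhere.

Choose a stopping time $\vartheta$ with $0<\vartheta<R_S$ such that $\tilde x=x_{\cdot\wedge\vartheta}$ has finite mean variation. On $\{u\le\vartheta\}$,
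\[
Q_u=\E\Big[\int_0^\infty j(v)\tilde x_{u+v}\dd v\Bigm|\cG_u\Big]+\E[\Xi_u\mid\cG_u],\qquad
\Xi_u=\int_\vartheta^\infty j\big(v-(u\wedge\vartheta)\big)(x_v-x_\vartheta)\dd v .
\]
Both conditional expectations can be chosen continuous, as in Section~\ref{sec:regular}. The first has mean variation at most $\frac\Lambda2\MV(\tilde x)$. Since $j$ is decreasing on $(0,\infty)$, the paths of $\Xi$ have variation at most $\Lambda/2$. So the second has finite mean variation as well. Hence $P=(\Lambda+\ell)x-Q$ is a semimartingale on $[0,\vartheta]$.

Let $j_+=j\one_{(0,\infty)}$ and take $F^0$ from Lemma~\ref{lem:delay}, with any $S_1\in(S,T)$ in place of $S$. Then $P-\Lambda/2=j_+*F^0$ up to time $R_{S_1}$, where $P=\Lambda/2$ for negative times. Since $K(h)=\int a(1-e^{-ah})\,\nu(\mathrm da)$,
\[
|\widehat{j_+}(p)|\le\int\frac{a^2}{\sqrt{a^2+p^2}}\,\nu(\mathrm da)\le2K(1/|p|).
\]
By \eqref{eq:dyadic}, $j_+*F^0$ satisfies the hypothesis of Lemma~\ref{lem:besov} with
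\[
\Psi(p)=K(1/p)^{-2}.
\]
This function has the required monotonicity properties because $K$ is increasing and concave with $K(0)=0$. It is unbounded. Thus $P$ has finite variation on $[0,\vartheta)$.

On the other hand, \eqref{eq:response} and $\psi\le\Lambda$ give, on $\Gamma^\delta_t$ and for small $h$,
\begin{align*}
\E[P_{t+h}(B_{t+h}-B_t)\mid\cG_t]&=\int_0^hj(v)\,\E[x_{t+h-v}(B_{t+h-v}-B_t)\mid\cG_t]\dd v\\
&\ge c\int_0^hj(v)(h-v)\dd v\ge\frac c2\,hK(h).
\end{align*}
As $K(h)\ge hj(h)$ and \eqref{R} fails,
\[
\int_1^\infty\frac{\mathrm dp}{\Psi(p)}=\int_0^1\frac{K(h)^2}{h^2}\dd h\ge\int_0^1j(h)^2\dd h=\infty .
\]
Lemma~\ref{lem:besov} supplies the upper bound needed in Lemma~\ref{lem:nondiff}. We apply the latter to $P$ on $\Gamma^\delta\cap\{t\le R_S\}$ for every $\delta$. It shows that $P$ is almost surely non-differentiable almost everywhere on $(0,\vartheta)$. This contradicts finite variation. \qed

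\appendix

\section{Two criteria for path regularity}

In this appendix, $\Psi\colon(0,\infty)\to(0,\infty)$ is nondecreasing and $\Psi(p)/p^2$ is nonincreasing.

\begin{lemma}\label{lem:besov}
Let $F$ be a measurable process with $\E\|F\|^2<\infty$ and
\[
\E\int_{N\le|p|\le2N}|\widehat F|^2\dd p\le\frac C{N\Psi(N)}\qquad\text{for all }N\ge1 .
\]
Then $\E\|\Delta_h^2F\|^2\le Ch/\Psi(1/h)$ for $0<h\le1$. If $\Psi$ is unbounded, then $\E\|F_{\cdot+h}-F\|^2=o(h)$. In that case, a semimartingale that agrees with $F$ a.e.\ up to a bounded stopping time $\vartheta>0$ has finite variation on $[0,\vartheta)$.
\end{lemma}

\begin{proof}
Summing over $N=1,2,4,\dots$, we have
\[
\E\|\Delta_h^2F\|^2\le Ch^4+C\sum_N\frac{\min(1,Nh)^4}{N\Psi(N)} .
\]
The first claim follows from $\Psi(N)\ge\Psi(1/h)\min(1,Nh)^2$. Similarly,
\[
\frac1h\E\|F_{\cdot+h}-F\|^2\le Ch+C\sum_N\frac{\min(Nh,(Nh)^{-1})}{\Psi(N)},
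\]
which tends to zero if $\Psi$ is unbounded.

Let $y$ be the given semimartingale, frozen at its left limit from $\vartheta$ onwards. Then
\[
V_h:=\frac1h\int_0^\infty(y_{u+h}-y_u)^2\dd u\to0\qquad\text{in probability}.
\]
Now $V_h$ is the average over $s\in(0,1)$ of the sums $\sum_{i\ge0}(y_{(i+1+s)h}-y_{(i+s)h})^2$. Each of these converges in probability to the quadratic variation $V$ of $y$ on $(0,\infty)$. By concavity and bounded convergence, $\E[V\wedge1]\le\liminf\E[V_h\wedge1]=0$. A semimartingale with zero quadratic variation is continuous and of finite variation.
\end{proof}

We use the following theorem of Marcinkiewicz~\cite{Ma}; see also \cite{SZ}. If a locally square integrable function $f$ is differentiable at every point of a measurable set, then $\int_{0+}(\Delta_h^2f_t)^2h^{-3}\dd h<\infty$ for almost every $t$ in that set.

\begin{lemma}\label{lem:nondiff}
Let $y$ be a bounded $\cG$-progressive process, constant for negative times. Let $B$ be a $\cG$-Brownian motion and $\Gamma\subset\Omega\times[0,\overline\tau]$ a progressive set. Assume that $\int_1^\infty\mathrm dp/\Psi(p)=\infty$ and that, for almost every $h\in(0,h_0)$,
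\[
\int_\Gamma(\Delta_h^2y)^2\dd\Pi\le\frac{Ch}{\Psi(1/h)},\qquad
\E[y_{t+h}(B_{t+h}-B_t)\mid\cG_t]\ge\frac{c\,h}{\sqrt{\Psi(1/h)}}\quad\Pi\text{-a.e.\ on }\Gamma .
\]
Then the following holds for almost every $\omega$. A function that agrees a.e.\ with $y(\omega)$ on an open interval is non-differentiable at almost every $t$ in that interval with $(\omega,t)\in\Gamma$.
\end{lemma}

\begin{proof}
Let $I(t)=\int_0^{h_0}(\Delta_h^2y_t)^2h^{-3}\dd h$. Changing a path on a null set changes $I$ only on a null set. By the theorem of Marcinkiewicz, it suffices to show that $O=\Gamma\cap\{I<\infty\}$ is $\Pi$-null. Suppose that $\Pi(O)>0$.

Since $y$ is bounded, the finiteness of $I(t)$ depends only on the path in an arbitrarily small neighbourhood of $t$. The sections of $O$ therefore belong to $\cG_{t+}=\cG_t$. Put
\[
U_h(t)=\sqrt{\Psi(1/h)/h}\;\Delta_h^2y_t,\qquad N_h(t)=(B_{t+h}-B_t)/\sqrt h .
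\]
For almost every $h\in(0,h_0)$, the assumptions give
\[
\int_\Gamma U_h^2\dd\Pi\le C,\qquad\int_OU_hN_h\dd\Pi\ge c\,\Pi(O).
\]
Let $O_n=\Gamma\cap\{I\le n\}$. By H\"older's inequality and $\E N_h(t)^4=3$,
\[
\int_{O\setminus O_n}|U_hN_h|\dd\Pi\le C\,\Pi(O\setminus O_n)^{1/4}
\]
uniformly in $h$. Fix $n$ so large that this is at most $c\,\Pi(O)/2$. By the Cauchy--Schwarz inequality, $\int_{O_n}U_h^2\dd\Pi\ge c'>0$ for almost every $h\in(0,h_0)$. Hence
\[
n\overline\tau\ge\int_{O_n}I\dd\Pi\ge c'\int_0^{h_0}\frac{\mathrm dh}{h^2\Psi(1/h)}=c'\int_{1/h_0}^\infty\frac{\mathrm dp}{\Psi(p)}=\infty ,
\]
a contradiction.
\end{proof}

\section{A boundary estimate for supersolutions}

Let $L$ be the symmetric L\'evy process with exponent $\psi$, defined on an auxiliary probability space. Put $\pi_v(s)=\IP[\inf_{u\le v}L_u>-s]$. Both $\psi(p)$ and $p^2/\psi(p)$ are increasing on $(0,\infty)$. Under these conditions \cite[Theorem 4.6]{KMR} states that, for all $v,s>0$,
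\begin{equation}\label{eq:kmr}
\frac1{100}\min\Big(1,\frac1{200\sqrt{v\psi(1/s)}}\Big)\le\pi_v(s)\le\frac{10}{\sqrt{v\psi(1/s)}} .
\end{equation}
Our barrier is a discounted exit time of $L$. Exit time bounds of this kind are known, see \cite{GR}; we include the short derivation from \eqref{eq:kmr}.

\begin{lemma}\label{lem:barrier}
For every $d>0$ there is a bounded function $z\ge0$, vanishing outside $(0,d)$, with the following properties.
\begin{itemize}
\item[i)] $z(s)\ge c\,\psi(1/s)^{-1/2}$ for $0<s\le d/2$.
\item[ii)] Let $r,b\ge0$ and $E\in\cG_r$. Let $y\ge0$ be a bounded progressive process on $\R$ with $\E\,\cE(y)<\infty$. Assume that
\[
\E\Big[\cE(y,w)+\overline\ell\int yw\Big]\ge b\,\E\int w
\]
for all bounded progressive $w\ge0$ with $\E\,\cE(w)<\infty$ that vanish outside $E\times(r,r+d)$. Then $y\ge b\,z(\cdot-r)$, $\Pi$-a.e.\ on $E\times\R$. If $y$ is deterministic and $E=\Omega$, deterministic test functions suffice.
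\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta_s$ be the first exit time of $s+L$ from $(0,d)$, and let
\[
z(s)=\E\int_0^{\zeta_s}e^{-\overline\ell u}\dd u .
\]
Then $z(s)\ge ve^{-\overline\ell v}\,\IP[\zeta_s>v]$ for every $v>0$. By the right-continuity of $L$, the function $z$ is bounded away from zero on compact subsets of $(0,d)$. So it suffices to prove i) for small $s$.

If $\psi$ is bounded, then $L$ is a compound Poisson process with rate $\Lambda$. In this case $\IP[\zeta_s>1]\ge e^{-\Lambda}$, which gives i).

Let $\psi$ be unbounded and consider the event $H=\{\zeta_s<\infty,\ \inf_{u\le\zeta_s}L_u>-s\}$. On $H$ we have $s+L_{\zeta_s}\ge d$. The strong Markov property gives $\pi_1(s)\ge\IP[H]\,\pi_1(d)$. If $v\psi(1/s)\ge1$, then by \eqref{eq:kmr},
\[
\IP[\zeta_s>v]\ge\pi_v(s)-\IP[H]\ge\Big(\frac1{20000\sqrt v}-\frac{10}{\pi_1(d)}\Big)\psi(1/s)^{-1/2}.
\]
We fix $v$ so small that the bracket is positive. This proves i).

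The function $z$ is the resolvent of the process killed outside $(0,d)$, applied to the constant $1$. The Dirichlet form of the killed process is $\cE$, restricted to those functions in its domain whose quasi-continuous version vanishes quasi-everywhere outside $(0,d)$; see \cite[Example 1.4.1 and Section 4.4]{FOT}. Thus $z$ lies in this space, and
\[
\cE(z,w)+\overline\ell\int zw=\int w
\]
for every $w$ in it. The space contains every function $w$ of finite energy with $0\le w\le bz$.

Put $f=b\,z(\cdot-r)-y$ and $w=\one_Ef^+$. Since $y\ge0$, we have $0\le w\le b\,z(\cdot-r)$. So $w$ is a valid test function both in the last identity, translated by $r$, and in the hypothesis of ii). Subtracting gives
\[
\E\Big[\one_E\Big(\cE(f,f^+)+\overline\ell\,\|f^+\|^2\Big)\Big]\le0 .
\]
As $\cE(f,f^+)\ge0$, we conclude that $w=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} E.~Abi Jaber and E.~Neuman. Optimal liquidation with signals: the general propagator case. arXiv:2211.00447.

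\bibitem{AKU1} J.~Ackermann, T.~Kruse and M.~Urusov. C\`adl\`ag semimartingale strategies for optimal trade execution in stochastic order book models. \emph{Finance Stoch.} 25, 2021.

\bibitem{AKU2} J.~Ackermann, T.~Kruse and M.~Urusov. Reducing Obizhaeva--Wang type trade execution problems to LQ stochastic control problems. \emph{Finance Stoch.} 28, 2024.

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3, 2001.

\bibitem{BN} J.~P. Borthagaray and R.~H. Nochetto. Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. \emph{J. Funct. Anal.} 284, 2023.

\bibitem{BGPW} J.-P. Bouchaud, Y.~Gefen, M.~Potters and M.~Wyart. Fluctuations and response in financial markets: the subtle nature of `random' price changes. \emph{Quant. Finance} 4, 2004.

\bibitem{CW} R.~Carmona and K.~Webster. The self-financing equation in limit order book markets. \emph{Finance Stoch.} 23, 2019.

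\bibitem{FSS} M.~Forde, L.~S\'anchez-Betancourt and B.~Smith. Optimal trade execution for Gaussian signals with power-law resilience. \emph{Quant. Finance} 22, 2022.

\bibitem{FOT} M.~Fukushima, Y.~Oshima and M.~Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. 2nd edition, de Gruyter, 2011.

\bibitem{GSS} J.~Gatheral, A.~Schied and A.~Slynko. Transient linear price impact and Fredholm integral equations. \emph{Math. Finance} 22, 2012.

\bibitem{GH} P.~Graewe and U.~Horst. Optimal trade execution with instantaneous price impact and stochastic resilience. \emph{SIAM J. Control Optim.} 55, 2017.

\bibitem{GR} T.~Grzywny and M.~Ryznar. Potential theory of one-dimensional geometric stable processes. \emph{Colloq. Math.} 129, 2012.

\bibitem{HK} U.~Horst and E.~Kivman. Optimal trade execution under small market impact and portfolio liquidation with semimartingale strategies. \emph{Finance Stoch.} 28, 2024. arXiv:2103.05957.

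\bibitem{Kn} F.~B. Knight. \emph{Foundations of the Prediction Process}. Oxford University Press, 1992.

\bibitem{KMR} M.~Kwa\'snicki, J.~Ma{\l}ecki and M.~Ryznar. Suprema of L\'evy processes. \emph{Ann. Probab.} 41, 2047--2065, 2013.

\bibitem{LS} C.~Lorenz and A.~Schied. Drift dependence of optimal trade execution strategies under transient price impact. \emph{Finance Stoch.} 17, 2013.

\bibitem{Ma} J.~Marcinkiewicz. Sur quelques int\'egrales du type de Dini. \emph{Ann. Soc. Polon. Math.} 17, 1938.

\bibitem{NV} M.~Nutz and M.~Voss. The convergence rate of stochastic tracking with application to optimal execution. arXiv:2608.29468, 2026.

\bibitem{OW} A.~Obizhaeva and J.~Wang. Optimal trading strategy and supply/demand dynamics. \emph{J. Financial Markets} 16, 2013.

\bibitem{Pr} P.~Protter. \emph{Stochastic Integration and Differential Equations}. 2nd edition, Springer, 2005.

\bibitem{Sa} G.~Savar\'e. Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152, 1998.

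\bibitem{SS} A.~Schied and E.~Strehle. On the minimizers of energy forms with completely monotone kernel. \emph{Appl. Math. Optim.} 83, 2021.

\bibitem{Sm} M.~Smerlak. Optimal trading filters and the value of predictive signals. arXiv:2610.24558, 2026.

\bibitem{SZ} E.~M. Stein and A.~Zygmund. On the differentiability of functions. \emph{Studia Math.} 23, 1964.

\end{thebibliography}

\end{document}
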